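# The Waterfall of Long Spatially "Mt. Fuji" Coupled LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract—** In a spatially "Mt. Fuji" coupled low-density parity check (LDPC) ensemble, the section size starts at $M$ and grows by a factor $\alpha>1$ over $L$ positions. Its waterfall over the binary erasure channel (BEC) has been approximated by a Gaussian curve of width $M^{-1/2}$ that hardly depends on $L$. We ask what the waterfall is when the chain is long. Fix degrees $3\le d_v<d_c$ and an $\alpha$ for which coupling raises the limiting belief propagation threshold. Let $M\to\infty$ with $L$ at least a sufficiently large multiple of $\ln M$. We prove that the width has exact order $M^{-1/2}(\ln M)^{-\theta/2}$, where $\theta=\log_\rho\alpha$ and $\rho$ depends only on $d_v$. For $d_v=3$, $\rho$ is the golden ratio. The whole transition lies below the threshold, and no affine rescaling makes it Gaussian. The assumption on $\alpha$ is verified for all $\alpha$ near 1, and for $\alpha\le1.2$ when $(d_v,d_c)=(3,6)$.

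**Index Terms—** spatially coupled codes, finite-length scaling, peeling decoder

## I. Introduction

A spatially coupled (SC) LDPC ensemble [1] is a chain of $2L+1$ sections with $M$ bits each. Belief propagation (BP) decodes it by two waves that start at the ends. A longer chain has a smaller rate loss, but it gives the waves more opportunities to stop.

The spatially "Mt. Fuji" coupled (SFC) ensemble of Nakahara, Saito and Matsushima [2] multiplies the section size by $\alpha>1$ at each step toward the middle. Its rate loss is exponentially small in $L$. Its error floor was studied in [3].

For uncoupled regular ensembles over the BEC, a Gaussian law for the waterfall was proved in [4]. For SC-LDPC ensembles, the waterfall has been approximated with Ornstein–Uhlenbeck processes [5], [6], and the predicted error probability grows with $L$. For SFC-LDPC ensembles, Nakahara and Matsushima [7], [8] derived the covariance evolution and proposed the approximation
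$$Q\big(\kappa_0\sqrt M\,(\epsilon^{\rm BP}-\epsilon)\big),\tag{1}$$
where $\epsilon$ is the erasure probability and $\epsilon^{\rm BP}$ is the BP threshold. They found $\kappa_0$ to be almost independent of $L$. Their simulated error probabilities nevertheless increased with $L$, by decreasing amounts.

This raises the question of what the waterfall becomes for a long chain. Let $\rho>1$, $\theta$ and $\omega_M$ be defined by
$$\sum_{j=1}^{d_v-1}\rho^{-j}=1,\qquad \theta=\frac{\ln\alpha}{\ln\rho},\qquad \omega_M=\frac1{\sqrt{M(\ln M)^{\theta}}}.\tag{2}$$
Suppose that coupling raises the limiting threshold and that $L\ge C_0\ln M$ for a suitable constant $C_0$. We prove that the error probability tends to 0 exactly when the gap below the threshold is much larger than $\omega_M$. It tends to 1 exactly when that gap is at most $o(\omega_M)$. Thus (1) does not extend to long chains, in either width or shape. We know of no earlier determination of this width for the SFC-LDPC ensemble.

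The exponent has a simple explanation. A wave at distance $k$ from the end meets fluctuations of size $(M\alpha^k)^{-1/2}$, so the earliest positions are the noisiest. But the termination helps that wave by $\exp(-\Theta(\rho^k))$, which outweighs the noise until $k=\log_\rho\ln M+O(1)$. The section at that position has about $M(\ln M)^\theta$ bits. Each later position is another obstacle with less noise. At the threshold, one of these obstacles stops the waves with high probability.

The proof borrows several ideas. Doubly exponential tails of coupled fixed points were shown in [9], and Fibonacci exponents occur in the round complexity of peeling [10]. The repeated obstacles correspond to the "wiggles" described in [1]. Our random marks adapt the method of Janson and Luczak [11]. Trading a local perturbation against a change of the global parameter is in the spirit of [12].

## II. Preliminary

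We write $d=d_v$ and $r=d_c$, and fix $3\le d<r$ and $\alpha>1$. Intervals of positions consist of integers, and $x_+=\max(x,0)$. The letters $c,C$ denote positive constants that depend only on $d,r,\alpha$ and may change between occurrences. We take $M$ sufficiently large. Put $\ell(b)=2+\ln(1/b)$. Both $b\ell(b)$ and $b\ell(b)^2$ increase on $(0,1]$.

### A. The $(d_v,d_c,L,\alpha)$ SFC-LDPC ensemble

We use the ensemble of [7], with positions shifted by $L$.

1. Position $i\in[-d+1,2L+d-1]$ has *depth* $\langle i\rangle=\min(i,2L-i)$ and contains $n_i=\lceil M\alpha^{\langle i\rangle}\rceil$ variable nodes. Those outside $[0,2L]$ are dummy nodes.
2. The check positions are $U=[0,2L+d-1]$. Position $u\in U$ has depth $p(u)=\min(u,2L+d-1-u)$. A variable node at $i$ sends one edge to each position in $[i,i+d-1]\cap U$.
3. Position $u$ receives $E_u=\sum_{j=0}^{d-1}n_{u-j}$ edges. Its check nodes have degree $r$, except for at most one of smaller degree.
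4. Edges are attached by an independent uniform permutation at each $u$. The dummy nodes are shortened.

Let $P_B(\epsilon)$ be the ensemble average block erasure probability over the BEC($\epsilon$), under BP with unlimited iterations. It is nondecreasing in $\epsilon$.

### B. Thresholds of the ensemble

Let $g(x)=1-(1-x)^{r-1}$ and $G=g^{-1}$. Then
$$\frac y{r-1}\le G(y)\le y,\qquad G'(y)\ge\frac1{r-1}.\tag{3}$$
For a profile $y:\mathbb Z\to[0,1]$, with $j,l$ ranging over $[0,d-1]$, define
$$P_{u,j}(y)=\prod_{l\ne j}y_{u-j+l},\qquad T^L_u(y)=\sum_jw_{u,j}P_{u,j}(y),\qquad T_u(y)=\sum_jw_jP_{u,j}(y).$$
The weights $w_{u,j}\propto\alpha^{\langle u-j\rangle}$ and $w_j\propto\alpha^{-j}$ each sum to 1. Thus $T^L_u=T_u$ for $u\le L$.

Profiles on $U$ are extended by zero. Density evolution is $y_u\leftarrow g(\epsilon T^L_u(y))$. By monotonicity, the BP threshold $\epsilon^{\rm BP}(L)$ is the infimum of those $\epsilon$ for which some nonzero profile on $U$ satisfies $G(y_u)\le\epsilon T^L_u(y)$ for all $u$. The uncoupled threshold is $\epsilon^\circ=\min_{0<y\le1}G(y)/y^{d-1}$.

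A *front at $\epsilon$* is a nonzero nondecreasing profile that tends to 0 at $-\infty$ and satisfies $G(y_u)\le\epsilon T_u(y)$ for all $u$. Let $\epsilon^*$ be the infimum of the $\epsilon$ that admit a front.

**Lemma 1.** Let $z$ be a nonzero profile tending to 0 at $-\infty$, and put $\bar z_u=\max_{v\le u}z_v$. Then $T^L_u(z)\le T_u(\bar z)$. Call $u$ a *record* if $z_u>z_v$ for all $v<u$. If $G(z_u)\le\epsilon T_u(\bar z)$ at every record, then $\epsilon\ge\epsilon^*$.

*Proof.* The product $P_{u,j}(\bar z)$ is nonincreasing in $j$, and $w_{u,j}/w_j$ is nondecreasing in $j$. Chebyshev's sum inequality gives the first claim. If $\bar z_u>0$, then $\bar z_u=z_v$ for a record $v\le u$, so $G(\bar z_u)\le\epsilon T_v(\bar z)\le\epsilon T_u(\bar z)$. Hence $\bar z$ is a front. ∎

Lemma 1 gives $\epsilon^*\le\epsilon^{\rm BP}(L)$. The design rate tends to $1-d/r$, so the Shannon bound gives $\epsilon^*\le d/r<1$. Taking the limit of a front at $+\infty$ gives $\epsilon^*\ge\epsilon^\circ$. The following is proved in Appendix C.

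**Proposition 1.** We have $\epsilon^{\rm BP}(L)\to\epsilon^*$. If $\epsilon^*>\epsilon^\circ$, then $0\le\epsilon^{\rm BP}(L)-\epsilon^*\le Ce^{-cL}$. The condition $\epsilon^*>\epsilon^\circ$ holds for all $\alpha>1$ sufficiently close to 1. For $(d,r)=(3,6)$ it holds for $1<\alpha\le1.2$.

## III. Finite-length density evolution for the SFC-LDPC ensemble

We need errors that depend on the local section size and are uniform in $L$. Lemmas 2–5 are proved in Appendix A, and Lemmas 6 and 7 in Appendix B.

### A. The decoder and its fluctuations

Let $N_i$ be the number of erased bits at position $i$, with $N_i=0$ at dummy positions. Put
$$X_u(y)=\sum_j\frac{N_{u-j}}{E_u}P_{u,j}(y).$$
For a profile on $U$, $P_{u,j}(y)=0$ when $u-j$ is a dummy position. So if $N_i/n_i\le\epsilon'$ at the nondummy positions adjacent to $u$, then $X_u(y)\le\epsilon'T^L_u(y)+C/E_u$. The corresponding lower bound also holds.

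Give every socket, on both sides of the graph, an independent uniform mark in $(0,1)$. We use three counts.

- $A_u(y)=\sum_jV_{u-j}(y)$. Here $V_i(y)$ counts the erased nodes at $i$ whose socket toward $v$ has mark below $y_v$ for every $v\in[i,i+d-1]$.
- $H_u(x)$ counts the check sockets at $u$ that have mark below $x$ and share their check node with another such socket.
- $R_u(m)$ counts the points below $m$ in an auxiliary sample of $E_u$ independent uniform points.

The *nominal values* of $A_u(y)/E_u$, $H_u(x)/E_u$ and $R_u(m)/E_u$ are $y_uX_u(y)$, $xg(x)$ and $m$.

**Lemma 2.** The graph, the marks and the auxiliary samples can be coupled as follows. The samples are independent of each other and of the channel. There is a continuous nonincreasing path $(x,y)$ in $(0,1]^U\times(0,1]^U$, starting from all ones, along which
$$A_u(y)\le R_u(x_uy_u),\qquad H_u(x_u)\le R_u(x_uy_u)\qquad(u\in U).\tag{4}$$
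At its end these are equalities, and $V_i(y)$ is the number of bits that BP leaves erased at position $i$.

For an integer $0\le k\le2\ln M$ and a real $1\le t\le(\ln M)^3$, define the noise level at depth $p\ge0$ by
$$\sigma_p=\sqrt{\frac{t+|p-k|}{M\alpha^p}},\qquad\text{so that}\qquad \sigma_p\le C\sigma_k\,\alpha^{(k-p)_+-(p-k)_+/4}.\tag{5}$$
These levels tend to 0 uniformly. Neighboring levels are comparable, and $1/E_u\le C\sigma_{p(u)}^2$.

**Lemma 3.** There are two random sequences $(\xi_p)$ and $(\xi'_p)$, not depending on $k$ or $t$, with the following properties. Given the channel, each sequence has independent terms, and each term exceeds $s$ with probability at most $Ce^{-s}$. On the event
$$\mathcal G(k,t)=\{\xi_p,\xi_p'\le t+|p-k|\ \text{ for all }p\},$$
each normalized count at $u$ with nominal value $m$ differs from $m$ by at most
$$\Delta_u(m)=C\sigma_{p(u)}\,b\,\ell(b),\qquad b=\max(\sigma_{p(u)},\sqrt m).$$
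In particular, $\mathcal G(k,t)$ fails with probability at most $Ce^{-t}$, given the channel.

**Lemma 4.** The following hold on $\mathcal G(k,t)$.

(a) Suppose that $N_i\le(1+\epsilon^*)n_i/2$ for all $i$. There is a profile $\tilde y$ on $U$ such that BP leaves at most $(\tilde y_i+o(1))E_i$ erasures at each position $i$, and
$$G(\tilde y_u)\le X_u(\tilde y)+C\sigma_{p(u)}\ell(\tilde y_u)^2\quad\text{whenever }\tilde y_u>0.$$

(b) Fix $y_s\in(0,1)$. There is a constant $C_2$, depending also on $y_s$, with the following property. Let $z\in[0,y_s]^U$ have $z_L\ge y_s/2$, and put $s_u=C_2\sigma_{p(u)}\ell(z_u)$. If $s_u\le z_u$ and $G(z_u)+2s_u\le X_u(z)$ whenever $z_u>0$, then BP fails.

**Lemma 5.** There is $a_0>0$ such that, with probability at least $1-CM^{2-d}$, no nonempty stopping set has at most $a_0n_i$ nodes at every position $i$.

### B. Where the wave can stop

Put $B=(\alpha\rho)^2$. Fix a constant $a>0$ such that
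$$4(d-1)(r-1)B^{d-1}a\le1,\qquad 2aE_i\le a_0n_i\quad(i\in[0,2L]).\tag{6}$$
The next lemma says that the larger noise at depths below $\log_\rho\ln M$ is harmless.

**Lemma 6.** There are a constant $\kappa>0$ and an integer $K_1$ such that the following holds for every $L$, with $k_-=\lfloor\log_\rho\ln M\rfloor-K_1$. Let $M^{-1/3}\ge\delta_0\ge\delta_1\ge\dots>0$ satisfy $\delta_p\le\alpha\delta_{p+1}$. Suppose that a profile $y$ on $U$ satisfies
$$G(y_u)\le(\epsilon^*-\delta_p)T^L_u(y)+\kappa\delta_p\,\alpha^{(k_--p)_+}\ell(y_u)^2,\qquad p=p(u),\tag{7}$$
whenever $y_u>0$. Then $\max_uy_u<a$.

Beyond that depth, a small excess of erasures at boundedly many positions creates a barrier.

**Lemma 7.** Assume $\epsilon^*>\epsilon^\circ$. There are constants $y_s\in(0,1)$, $m_1$, $c_3$ and $C_3$ with the following property. Let $\eta>0$ be small, and let the integers $k,L$ satisfy
$$k\ge\log_\rho\ln(1/\eta)+C_3,\qquad L\ge k+C_3\ln(1/\eta).$$
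Then there is $z\in[0,y_s]^U$ with $z_L\ge y_s/2$ such that, whenever $z_u>0$, writing $m=(k-p(u))_+$, we have $z_u\ge\eta B^m$, $\ell(z_u)\le C_3\rho^m$ and
$$G(z_u)+c_3\eta B^m\le\big(\epsilon^*+C_3\eta\,\mathbf 1\{|p(u)-k|\le m_1\}\big)T^L_u(z).\tag{8}$$

## IV. The decoding error probability of the SFC-LDPC ensemble

**Theorem 1.** Fix $3\le d<r$ and $\alpha>1$ with $\epsilon^*>\epsilon^\circ$. Write $P(\zeta)=P_B(\epsilon^*-\zeta\omega_M)$. There are constants $c,C,C_0$ such that the following hold for all large $M$ and all $L\ge C_0\ln M$.

(a) For $1\le\zeta\le\ln M$,
$$e^{-C\zeta^2}\le P(\zeta)\le Ce^{-c\zeta^2}+CM^{2-d}.$$

(b) For $0\le\zeta\le1$,
$$1-P(\zeta)\le C\zeta^c+CM^{-c}.$$

(c) For each fixed $\zeta>0$ there is $c(\zeta)>0$ such that $1-P(\zeta)\ge c(\zeta)$ once $M\ge M_0(\zeta)$.

The upper bound in (a), and (c), hold for every $L$.

*Proof.* Put $\delta=\zeta\omega_M$ and $\epsilon=\epsilon^*-\delta$. If $k=\log_\rho\ln M+O(1)$, then $\sigma_k$ is within a constant factor of $\sqrt t\,\omega_M$.

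*Upper bound in (a).* Take $k=k_-$ and $t=c_0\zeta^2$ with $c_0$ small. We may assume $t\ge1$. By Hoeffding's inequality, with probability at least $1-Ce^{-t}$,
$$N_i\le\epsilon n_i+\sqrt{(t+|\langle i\rangle-k|)\,n_i}\quad\text{for all }i.\tag{9}$$
On (9) and $\mathcal G(k,t)$, Lemma 4(a) gives
$$G(\tilde y_u)\le\epsilon T^L_u(\tilde y)+C\sigma_{p(u)}\ell(\tilde y_u)^2.$$
By (5), this implies (7) with $\delta_p=\delta$ when $c_0$ is small. Hence $\max\tilde y<a$. By (6), the residual stopping set has at most $a_0n_i$ nodes at each position. Lemma 5 completes the bound.

*Part (c).* Take $k=k_-$, a large constant $t$, and
$$\delta_p=\delta/2+K\sigma_k\alpha^{-(p-k)_+/4},$$
where $K$ is a large constant. There is $D=D(\zeta)$ such that $\delta_p\le\delta+\sigma_p$ for $|p-k|>D$. Condition on $N_i\le(\epsilon^*-\delta_0)n_i$ at all positions with $|\langle i\rangle-k|\le D+d$. There are boundedly many such positions, and $\delta_0\sqrt{n_i}$ is bounded at each. By the central limit theorem, the probability of this event is bounded below in terms of $\zeta$.

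With conditional probability at least $1/2$, the event $\mathcal G(k,t)$ holds, (9) holds at the other positions, and the conclusion of Lemma 5 holds. Then $X_u\le(\epsilon^*-\delta_{p(u)})T^L_u+C\sigma_{p(u)}$, with $C$ independent of $K$. For large $K$, Lemma 4(a) and (5) give (7). Decoding succeeds as before.

*A sufficient condition for failure.* Let $k_+=\lfloor\log_\rho\ln M\rfloor+K_2$. Consider $k,t$ with
$$k_+\le k\le k_++\ln M,\qquad1\le t\le(\ln M)^3,\qquad0\le\delta\le\sigma_k.\tag{10}$$
Put $\eta=K\sigma_k$ for a new large constant $K$. Then $\eta\to0$ and $\ln(1/\eta)\le(1+\ln\alpha)\ln M$. So Lemma 7 applies if $K_2$ and $C_0$ are large.

Let $I_i$ be the indicator of $N_i\ge\epsilon^*n_i+C_4\sqrt{tn_i}$. Call $k$ *loaded* if $I_i=1$ whenever $|\langle i\rangle-k|\le m_1+d$. This involves both sides of the chain. Choose the constant $C_4\ge1$ so that $N_i/n_i\ge\epsilon^*+C_3\eta$ at these positions when $k$ is loaded.

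Let $\xi''_p$ be the least $s\ge0$ such that $N_i\ge\epsilon n_i-\sqrt{sn_i}$ at the positions of depth $p$. Hoeffding's inequality gives $\Pr(I_i=0)\ge1/2$. Hence, given $I=(I_i)$, the $\xi''_p$ are independent and have tails at most $Ce^{-s}$. Let $\mathcal G'(k,t)$ be the event that $\mathcal G(k,t)$ holds and $\xi_p''\le t+|p-k|$ for all $p$.

Suppose that $k$ is loaded and $\mathcal G'(k,t)$ holds. Let $z_u>0$ and $m=(k-p(u))_+$. Every nondummy position adjacent to $u$ has $N_i/n_i\ge\epsilon^*-C\sigma_k\alpha^m$. Therefore (8) gives
$$X_u(z)\ge G(z_u)+(c_3K-C)\sigma_kB^m.$$
Also $s_u\le C\sigma_kB^m$ and $z_u\ge K\sigma_kB^m$. Here $C$ does not depend on $K$. For large $K$, Lemma 4(b) shows that BP fails.

*Lower bound in (a).* Take $k=k_+$ and $t=C_5\zeta^2$. For large $C_5$, (10) holds and $\Pr(\mathcal G'(k,t)\mid I)\ge1/2$. Loading $k$ requires boundedly many independent binomial deviations of size $O(\sqrt{tn_i})$, with $t=o(n_i)$. By the standard lower bound on binomial tails, it has probability at least $e^{-Ct}$.

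*Part (b).* Let $t$ be a large constant and $D=\lfloor\min(\ln M,\,2\log_\alpha(1/\zeta))\rfloor$. Then (10) holds for every $k\in[k_+,k_++D]$. Each such $k$ is loaded with probability at least $c$, and values more than $2(m_1+d)$ apart are loaded independently. So the set $\mathcal K$ of loaded values has $|\mathcal K|\ge cD$, except with probability $Ce^{-cD}$.

If BP succeeds, then $\mathcal G'(k,t)$ fails for every $k\in\mathcal K$. One of the three sequences $\xi,\xi',\xi''$ is then responsible for at least $|\mathcal K|/3$ of these failures. Consider $\xi$, condition on the channel, and put
$$J_p=\#\{k\in\mathcal K:\xi_p>t+|p-k|\}.$$
When $J_p\ne0$ we have $J_p\le2(\xi_p-t)+1$. Hence
$$\mathbb Ee^{J_p/4}-1\le\sum_{k\in\mathcal K}\mathbb E\big[e^{(\xi_p-t)/2+1/4};\ \xi_p>t+|p-k|\big]\le Ce^{-t}\sum_{k\in\mathcal K}e^{-|p-k|/2}.$$
Independence and Markov's inequality give, for large $t$,
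$$\Pr\Big(\sum_pJ_p\ge|\mathcal K|/3\Big)\le\exp\big(Ce^{-t}|\mathcal K|-|\mathcal K|/12\big)\le e^{-|\mathcal K|/24}.$$
The same argument applies to $\xi'$, and to $\xi''$ after conditioning on $I$ instead. Thus $1-P(\zeta)\le Ce^{-cD}$, which proves (b). ∎

**Corollary 1.** Under the assumptions of Theorem 1, let $M\to\infty$ with $L\ge C_0\ln M$.

1. $P(\zeta_M)\to0$ if and only if $\zeta_M\to\infty$.
2. $P(\zeta_M)\to1$ if and only if $\limsup\zeta_M\le0$.
3. There are no sequences $a_M$ and $b_M>0$ such that $P_B(a_M-sb_M)\to Q(s)$ for every real $s$.

*Proof.* The first two claims follow from Theorem 1 and monotonicity. Suppose that $a_M,b_M$ exist, and put $\zeta_M(s)=(\epsilon^*-a_M+sb_M)/\omega_M$. Apply the first two claims to subsequences. For every $s$, the sequence $\zeta_M(s)$ must eventually lie in a compact subset of $(0,\infty)$. Along a subsequence, it converges to an affine function of $s$ that is everywhere positive, hence to a constant $\zeta_0$. Then $P(\zeta_0+1)\le Q(s)+o(1)$ for every $s$, contradicting Theorem 1(a). ∎

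## V. Comparison with the Gaussian approximation

We keep the assumptions of Theorem 1. By Proposition 1, we may enlarge $C_0$ so that $\epsilon^{\rm BP}(L)-\epsilon^*\le1/M$.

### A. Dependence on $M$

At $\epsilon=\epsilon^{\rm BP}(L)$, formula (1) gives $1/2$, whereas $P_B\to1$. At $\epsilon=\epsilon^{\rm BP}(L)-s/\sqrt M$ with fixed $s>0$, formula (1) with a fixed $\kappa_0$ gives a positive constant, whereas $P_B\to0$.

### B. Dependence on $L$

Theorem 1 places no upper limit on $L$. Lengthening the chain indefinitely therefore leaves the waterfall within $O(\omega_M)$ of $\epsilon^*$. This agrees with the diminishing effect of $L$ reported in [7].

### C. Dependence on $\alpha$

For the $(3,6)$ ensembles tabulated in [7], Proposition 1 verifies $\epsilon^*>\epsilon^\circ$, and the exponents are as follows.

| $\alpha$ | 1.05 | 1.10 | 1.15 | 1.20 |
|---|---|---|---|---|
| $\theta/2$ | 0.051 | 0.099 | 0.145 | 0.189 |

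The logarithmic factor changes very little between $M=500$ and $M=1000$, so simulations at those sizes would absorb it into $\kappa_0$. We have not computed the constants in Theorem 1, and we make no claim about the numerical accuracy of (1) at a fixed small $L$.

## VI. Conclusion

For SFC-LDPC ensembles with a coupling gain and $L\ge C_0\ln M$, the waterfall over the BEC has width of order $M^{-1/2}(\ln M)^{-\theta/2}$ and lies on one side of the threshold. Its scale is set by the sections at depth $\log_\rho\ln M$. The exact curve within this window remains open, as does the range $L=o(\ln M)$.

## Appendix A

**Proof of Lemma 2.** Fix the channel output and build the graph while decoding. A socket is *free* until it is matched. A variable node is *active* if it is erased and all its sockets are free. A check node is active if at least two of its sockets are free.

While some inactive node has a free socket, take the first such socket in a fixed order. Let $u$ be its check position.

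- If it is a variable socket, lower $x_u$ continuously to the largest mark of a free check socket at $u$, and match the two sockets.
- If it is a check socket, lower $y_u$ continuously to the largest mark of a free variable socket at $u$, and match the two sockets.

Given the previous levels and matches, the free marks at $u$ are independent and uniform on $(0,x_u)$ or $(0,y_u)$, according to their side. Suppose that $R$ sockets are free on each side. Then the partner is uniform, and $x_uy_u$ is multiplied by a variable distributed as the maximum of $R$ uniform variables. Completing the matching uniformly at the end therefore gives the correct ensemble.

Each pair $(u,R)$ occurs at most once, and its multiplier has the prescribed law given the past. Supply independent multipliers for the unused pairs. All multipliers are then independent. For each $u$, their successive products are the decreasing order statistics of $E_u$ uniform points. Use these as the auxiliary sample. At all times, $R_u(x_uy_u)$ is the number of free sockets on either side at $u$.

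A socket of an active node is matched only when a level reaches its mark. Hence $A_u(y)$ and $H_u(x_u)$ count the free sockets of active variable nodes and active check nodes. This proves (4), with equality at the end.

The variable nodes that remain active form a stopping set. No edge of an erased stopping set is matched during the procedure, since the first such edge would have two active endpoints. So the remaining set is the largest erased stopping set, which is the residual set of BP. ∎

**Proof of Lemma 3.** We use the following theorem of Li, Long and Srinivasan [13] (see also [14, Theorem 2.11]), applied to lower orthants in dimension at most $d$. Take $N$ independent identically distributed points. Let $0<\nu,\beta\le1/2$, $s\ge1$ and $N\ge C(s+\ln(1/\nu))/(\beta^2\nu)$. With probability at least $1-e^{-s}$, the frequency $\hat\pi$ and probability $\pi$ of every orthant satisfy
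$$|\hat\pi-\pi|\le\beta(\hat\pi+\pi+\nu).$$

For each integer $m\ge0$, apply this with $s+m$ in place of $s$, and with
$$q=C(s+m)/N,\qquad\nu=\max(4^{-m}/2,\,4q),\qquad\beta=\sqrt{q/\nu}.$$
It gives $|\hat\pi-\pi|\le10\cdot2^{-m}\sqrt q+20q$ whenever $\pi\le4^{-m}$. This bound is trivial if $4q>1/2$. Let $\xi$ be the least integer $s\ge1$ for which it holds for every $m$. Then $\Pr(\xi>s)\le Ce^{-s}$, and
$$N|\hat\pi-\pi|\le C\ell(b)\big(b\sqrt{E\xi}+\xi\big)\quad\text{if }E\ge N,\ 0<b\le1,\ N\pi\le Eb^2.\tag{11}$$
For $E=N$, this follows by choosing $m$ with $2^{-m-1}<b\le2^{-m}$. For $E>N$, apply that case with $\min(1,b\sqrt{E/N})$ in place of $b$.

The counts $V_i$ and $R_u$ are orthant counts. A check node with ordered marks $W_1<\dots<W_r$ contributes
$$2\cdot\mathbf 1\{W_2<x\}+\sum_{l\ge3}\mathbf 1\{W_l<x\}$$
to $H_u(x)$, with mean $rxg(x)$. So $H_u$ is a sum of boundedly many orthant counts, up to $O(1)$ from the exceptional check node.

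Let $\xi_p$ be the largest $\xi$ belonging to the counts $V_i,H_u$ of depth $p$. Define $\xi'_p$ in the same way from the $R_u$. Set them to 1 at depths that do not occur. Different depths use disjoint marks or independent samples. On $\mathcal G(k,t)$, every $\xi$ relevant to $u$ is at most $CE_u\sigma_{p(u)}^2$. Now apply (11) with $E=E_u$. ∎

**Proof of Lemma 4(a).** Let $(x,y)$ be the end of the path. Write $\sigma=\sigma_{p(u)}$ and $\tau_u=C'\sigma\ell(\sigma)$. Choose $C'$ so that $\Delta_u(m)\le m/4$ for $m\ge\tau_u^2$. Call $u$ *low* if $x_uy_u<\tau_u^2$. Set $\tilde y_u=0$ at low positions and $\tilde y_u=y_u$ elsewhere. The bound on residual erasures follows from $V_i(y)\le R_i(x_iy_i)$.

Suppose that $u$ is not low. Put $m=b^2=x_uy_u$ and $m'=x_ug(x_u)$. The equality $H_u=R_u$ gives
$$|m-m'|\le2\Delta_u(\max(m,m'))\le\tfrac12\max(m,m').$$
Hence $y_u/2\le g(x_u)\le2y_u$, so $x_u$, $y_u$ and $b$ are comparable. Dividing the first inequality by $x_u$ gives
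$$y_u\le g(x_u)+C\sigma\ell(b).\tag{12}$$

If position $i$ is adjacent to both $u$ and a low position $v$, then
$$V_i(y)\le R_v(x_vy_v)\le2E_v\tau_v^2\le CE_u\sigma b\,\ell(b)^2,$$
because $b\ge\sigma$. The other terms of $A_u$ are unchanged when $y$ is replaced by $\tilde y$. The equality $A_u=R_u$ therefore yields
$$x_u\le X_u(\tilde y)+C\sigma\ell(b)^2.\tag{13}$$
Indeed, (13) is trivial if $y_uX_u(\tilde y)>m$, and otherwise both sampling errors are at most $\Delta_u(m)$.

The errors in (12) and (13) are $o(1)$, and $X_u\le(1+\epsilon^*)/2<1$. So $G$ is Lipschitz on the relevant range, and the claim follows. ∎

**Proof of Lemma 4(b).** We claim that $y_u>z_u$ and $x_u>G(z_u)+s_u$ along the whole path, at every $u$ with $z_u>0$. This holds initially. Consider the first time at which one of these becomes an equality, and write $\sigma=\sigma_{p(u)}$.

Suppose that $y_u=z_u$. The nominal values of $H_u$ and $R_u$ are at most $(r-1)x_u^2$, and $x_u\ge\max(\sigma,z_u/(r-1))$. So (4) gives $g(x_u)-z_u\le C\sigma\ell(z_u)$. But concavity of $g$ gives $g(x_u)-z_u\ge(1-y_s)s_u$. This is a contradiction for large $C_2$.

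Suppose that $x_u=G(z_u)+s_u$. Then $X_u(y)\ge X_u(z)\ge x_u+s_u$. Decrease the coordinates other than $y_u$ to obtain $y'$ with $X_u(y')=x_u+s_u$. We have $A_u(y')\le R_u(x_uy_u)$, and both nominal values are at most $3y_u^2$. Hence $y_us_u\le C\sigma y_u\ell(z_u)$, again a contradiction.

At the end, $x_Ly_L$ is bounded below by a positive constant. Thus $A_L=R_L>0$, and BP fails. ∎

**Proof of Lemma 5.** Fix a set with $s_i$ nodes at position $i$, and let $m_u=\sum_js_{u-j}$. If it is a stopping set, its edges at $u$ meet at most $m_u/2$ check nodes. This has probability at most
$$\frac{(2eE_u/m_u)^{m_u/2}\,2^{rm_u/2}}{(E_u/m_u)^{m_u}}\le(Cm_u/E_u)^{m_u/2}.$$
By convexity, $m_u\ln m_u\le\sum_js_{u-j}\ln(ds_{u-j})$. Also $E_u\ge n_{u-j}$ and $\binom{n_i}{s_i}\le(en_i/s_i)^{s_i}$. So the expected number of stopping sets with sizes $(s_i)$ is at most
$$\prod_i\big(C(s_i/n_i)^{d/2-1}\big)^{s_i}.$$
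The factor for $s_i=1$ is $Cn_i^{1-d/2}$. For small $a_0$, the factors for $2\le s_i\le a_0n_i$ sum to at most $Cn_i^{2-d}$. A nonempty stopping set has at least two nodes, and $\sum_in_i^{1-d/2}\le CM^{1-d/2}$. Summing over $(s_i)$ gives $CM^{2-d}$. ∎

## Appendix B

Put $\phi_m=b_0\exp(-A\rho^m)$ for $m\in\mathbb Z$. Choose $b_0\ge1$ with $\epsilon^*w_0b_0^{d-2}\ge2$, and then $A$ with $\phi_{-d}<a$. By (2) and (3),
$$G(\phi_m)\le\tfrac12\epsilon^*w_0\,\phi_{m-1}\cdots\phi_{m-d+1}\qquad(m\ge0).\tag{14}$$
We also use an elementary product estimate. Suppose that $z\ge y-h$, with $y_v\le a$ and $0\le h_v\le B^{d-1}h_u$ for $|v-u|<d$. Then (6) gives
$$P_{u,j}(y)-P_{u,j}(z)\le(d-1)aB^{d-1}h_u\le\frac{h_u}{4(r-1)}.\tag{15}$$

**Proof of Lemma 6.** Suppose that $\max y\ge a$. After reflecting the chain if necessary, the first maximizer $u_0$ lies in the left half. Thus $p(u)=u$ for $0\le u\le u_0$. Let $k\le u_0$ be the first position with $y_k\ge a$.

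We construct a profile $z$, with no records beyond $u_0$, such that $G(z_u)\le(\epsilon^*-\delta_{u_0}/2)T_u(\bar z)$ at every record. This contradicts Lemma 1. At a record $u\ge0$, it suffices to show
$$z_u\ge\phi_d\quad\text{and}\quad G(z_u)\le(\epsilon^*-\delta_u)T_u(\bar z)+C\kappa\delta_u.\tag{16}$$
Indeed, these imply $T_u(\bar z)\ge c$, so the last term is at most $\delta_uT_u(\bar z)/2$ for small $\kappa$.

*Case 1: $k>k_-$.* If $0\le u<k$ and $y_u>\phi_{k-u}$, the error term in (7) is at most $C_1\kappa\delta_kB^{k-u}$ for a constant $C_1$. For $u<k$, set
$$h_u=2(r-1)C_1\kappa\delta_kB^{k-u},\qquad z_u=\max(y_u-h_u,\ \phi_{k-u}).$$
For $u\ge k$, set $z_u=y_u$. There are three kinds of records.

- Suppose that $u<k$ and $z_u=\phi_{k-u}$. Then (14) suffices, since $\bar z_v\ge\phi_{k-v}$ for $v\le k+d$.
- Suppose that $u\le k-d$ and $z_u=y_u-h_u$. Then $G(z_u)\le G(y_u)-h_u/(r-1)$. This decrease covers both the error in (7) and the loss in (15). Hence $G(z_u)\le(\epsilon^*-\delta_u)T^L_u(z)\le(\epsilon^*-\delta_u)T_u(\bar z)$.
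- At every other record, $u>k-d$ and $\phi_d\le z_u\le y_u$. The error in (7) is at most $C\kappa\delta_u$. The difference $T^L_u(y)-T^L_u(z)$ vanishes for $u\ge k+d$, and is at most $C\kappa\delta_k\le C\kappa\delta_u$ otherwise. This gives (16).

*Case 2: $k\le k_-$.* Write $n=k_-$. We attach a tail beyond the termination and propagate its effect to depth $n$. For a small constant $\lambda\in(0,1)$, define a decreasing sequence by
$$q_{-1}=\phi_{n+1},\qquad q_u=\lambda\phi_{n-u}^{d-2}\,q_{u-1}\quad(0\le u\le n).$$
Summing logarithms gives $q_n\ge\exp(-C\rho^n)$. So $q_n\ge M^{-1/4}$ if $K_1$ is large. Set
$$z_u=\begin{cases}\phi_{n-u},&u<0,\\ \max(y_u,\phi_{n-u})+q_u,&0\le u\le n,\\ y_u,&u>n.\end{cases}$$
By (7), $G(y_{u_0})\le\epsilon^*+o(1)$. Since $q_{-1}=o(1)$, the profile $z$ stays in a fixed compact subinterval of $[0,1)$. Let $C'$ be a Lipschitz constant of $G$ there. Since $q$ decreases, $z$ has no records beyond $u_0$.

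Records with $u<0$ are covered by (14). Records with $u>n$ have $z_u=y_u>a$, and satisfy (16) because $z\ge y$.

Let $0\le u\le\min(n,u_0)$. We have $\bar z_{u-1}\ge\bar y_{u-1}+q_{u-1}$, and the other $d-2$ factors of $P_{u,1}(\bar z)$ are at least $\phi_{n-u}$. Therefore
$$T_u(\bar z)\ge\max\big(T_u(\bar y),\ w_0\phi_{n-u-1}\cdots\phi_{n-u-d+1}\big)+w_1q_u/\lambda.$$
If $y_u>\phi_{n-u}$, the error in (7) is at most $M^{-1/3}(\ln M)^C\le q_u$. Use (7) in this case and (14) otherwise. We obtain
$$(\epsilon^*-\delta_u)T_u(\bar z)\ge G(z_u)-(C'+1)q_u+\frac{\epsilon^*w_1}{2\lambda}q_u\ge G(z_u)$$
for small $\lambda$. This completes both cases. ∎

**Proof of Lemma 7.** We first construct a front at $\epsilon^*$ with controlled tails.

*Existence.* By (3), each limit at $\pm\infty$ of a nondecreasing solution of $G(y_u)\le T_u(y)$ is either 0 or at least $y_{\min}=(r-1)^{-1/(d-2)}$. By (6), $y_{\min}>a$. Take fronts at parameters decreasing to $\epsilon^*$, shifted so that $y_{-1}<a\le y_0$. A pointwise subsequential limit is a front $Y$ at $\epsilon^*$.

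*Right tail.* The power series of $G$ has positive coefficients in all positive degrees. So $G(y)/y^{d-1}$ is strictly convex in $\ln y$. Since $\epsilon^\circ<\epsilon^*<1$, it equals $\epsilon^*$ at exactly two points $y_-<y_s<1$, and
$$\gamma:=G'(y_s)-(d-1)\epsilon^*y_s^{d-2}>0.$$
The limit of $Y$ at $+\infty$ lies in $[y_-,y_s]$. Since the $w_j$ decrease,
$$\mu:=\sum_jw_j\sum_l(l-j)>0.$$

Put $f_u=y_s-A'e^{-su}$. Choose $s>0$ small and then $A'$ large. Wherever $f_u>Y_u$, the position $u$ is so large that $f_u\ge y_--s^2$. At such a position, with $F=y_s-f_u$,
$$G(f_u)\le\epsilon^*f_u^{d-1}+CFs^2,\qquad T_u(f)=f_u^{d-1}+\mu f_u^{d-2}Fs+O(Fs^2).$$
For the first estimate, no error term is needed when $f_u\ge y_-$, and $F\ge y_s-y_-$ otherwise. So $\max(Y,f)$ is again a front at $\epsilon^*$. Replace $Y$ by it, and shift so that $Y_{-1}<a\le Y_0$.

*Left tail.* By (14), we may replace $Y_{-m}$ by $\max(Y_{-m},\phi_m)$ for all $m\ge1$. Monotonicity and (3) give $Y_u\le(r-1)Y_{u+1}\cdots Y_{u+d-1}$. Thus $v_m=\ln(y_{\min}/Y_{-m})$ satisfies
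$$v_m\ge v_{m-1}+\dots+v_{m-d+1}.$$
It is positive for $m\ge1$, so $v_m\ge c\rho^m$ by induction. We have obtained
$$\phi_m\le Y_{-m}\le e^{-c\rho^m},\qquad0\le y_s-Y_m\le Ce^{-cm}\qquad(m\ge1).\tag{17}$$

*The barrier.* Put $h_p=\eta B^{(k-p)_+}$. For $u\in U$ of depth $p$, set $z_u=Y_{p-k}-h_p$ if $Y_{p-k}\ge2h_p$, and $z_u=0$ otherwise. The bounds on $z_u$, $\ell(z_u)$ and $z_L$ follow from (17). Moreover,
$$z_v\ge Y_{v-k}-2h_v\qquad\text{for all }v\le L.$$
This includes $v<0$, since $Y_{-k}\le\eta$ by (17) and the assumption on $k$. By symmetry, it is enough to check (8) in the left half, at positions with $z_u>0$.

- If $u\le k-d$, the subtraction lowers $G$ by at least $h_u/(r-1)$. By (15), it lowers $T_u$ by at most $h_u/(2(r-1))$.
- If $k+m_1<u\le L-d$, with $m_1\ge d$ large, all coordinates involved are close to $y_s$ and are lowered by $\eta$. This increases $\epsilon^*T_u-G$ by at least $\gamma\eta/2$.
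- If $u>L-d$, all coordinates involved lie in $[y_s-\eta-\eta^2,\ y_s-\eta]$, by (17) and the assumption on $L$. Hence $\epsilon^*T^L_u(z)-G(z_u)\ge\gamma\eta/2$.
- If $k-d<u\le k+m_1$, then $G(z_u)\le\epsilon^*T_u(z)+C\eta$ and $T_u(z)\ge c$. The additional term $C_3\eta$ in (8) covers the deficit.

This proves (8) for small $c_3$ and large $C_3$. ∎

## Appendix C

**Proof of Proposition 1.** Suppose that $\epsilon^*>\epsilon^\circ$. For large $L$, Lemma 7 with $k=\lfloor L/2\rfloor$ and $\eta=e^{-cL}$ gives $\epsilon^{\rm BP}(L)\le\epsilon^*+C_3\eta$. Its construction needs only a front at a parameter in $(\epsilon^\circ,1)$. If $\epsilon^*=\epsilon^\circ$, we can run it at any slightly larger parameter. Hence $\epsilon^{\rm BP}(L)\to\epsilon^*$ in both cases.

Now suppose that $\epsilon^*=\epsilon^\circ$. The existence argument in Appendix B gives a front $y$ at $\epsilon^\circ$. Its limit at $+\infty$ is the unique minimizer $y^\circ$ of $G(y)/y^{d-1}$. Put $\Psi(y)=G(y)-\epsilon^\circ y^{d-1}\ge0$. Apply the arithmetic–geometric mean inequality to each $P_{u,j}$ and sum over $u$. The sum telescopes, giving
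$$\sum_u\Psi(y_u)\le\frac{\mu\,G(y^\circ)}{d-1}.\tag{18}$$
At the first $u$ with $y_u\ge y^\circ/2$, we have $G(y_u)\le G(y^\circ)(1+w_0)/2$. For $\alpha$ near 1, this confines $y_u$ to a fixed compact subset of $(0,y^\circ)$, where $\Psi$ is positive. Since $\mu\to0$ as $\alpha\to1$, (18) is impossible for $\alpha$ near 1.

For $(d,r)=(3,6)$, use the identity $xy=(x^2+y^2)/2-(x-y)^2/2$ instead. Since $y$ is nondecreasing, the same summation gives
$$\sum_u\Psi(y_u)+\frac{\epsilon^\circ(1+w_1)}2\sum_u(y_u-y_{u-1})^2\le\frac32(w_0-w_2)G(y^\circ).\tag{19}$$
The standard values are $\epsilon^\circ=0.4294\ldots$ and $G(y^\circ)=0.2605\ldots$. For $1<\alpha\le1.2$, the right side is below $0.048$, and the coefficient of the second sum exceeds $0.28$. From $G(y)\ge0.2y+0.08y^2+0.048y^3$ we get
$$\Psi(y)+0.28(y-0.3)^2\ge0.0252+y\,(0.032-0.07y+0.048y^2)\ge0.0252,$$
because the quadratic has negative discriminant. Choose $u$ with $y_{u-1}<0.3\le y_u$. Then $(y_u-y_{u-1})^2\ge(y_u-0.3)^2+(y_{u-1}-0.3)^2$. The left side of (19) is therefore at least $0.0504$, a contradiction. ∎
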